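# Unimodal Bandits Adapt to Unknown Smoothness if and only if the Dimension Is at Most Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic bandits with arms in $[0,1]^d$ and a unimodal (quasi-concave) expected reward. When the reward is known to be $\alpha$-Hölder at its maximizer, the minimax regret grows as $T^{(\alpha+d)/(2\alpha+d)}$. Without unimodality, it is known that no algorithm attains this rate for two different values of $\alpha$. We prove that with unimodality, a single algorithm attains it for all $\alpha>0$, up to logarithmic factors, if and only if $d\le3$. For $d\ge4$ we determine the exact price of adaptation: the Pareto-optimal regret exponents are
$$\alpha\mapsto\max\Big\{m,\ \frac{\alpha+d}{2\alpha+d},\ 1-\frac{m\alpha}{\alpha+\frac34(d-1)}\Big\},\qquad \frac12\le m\le\frac{3(d-1)}{4d}.$$
We obtain the same dichotomy, and a second exact frontier, for classes defined only by the volumes of their level sets. One algorithm attains both frontiers. It trims a convex body by removing the shadows that bad arms cast when lit by better ones, and it does not require the reward to be continuous.

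## 1 Introduction

Optimal algorithms for continuum-armed bandits are usually told how smooth the expected reward $\mu$ is near its maximizer $x^\star$. In general this information is indispensable: not having it costs a power of the horizon $T$ [12, 17]. Combes and Proutière [7] proposed unimodality as a substitute. On an interval, their Stochastic Pentachotomy algorithm has regret $O(\sqrt{T\log T})$ when $\mu(x^\star)-\mu(x)$ behaves like an unknown power of $|x-x^\star|$. They left higher dimensions open.

Their hypothesis bounds the peak from both sides, so the peak cannot hide in a large, nearly flat region. Hidden peaks are what make adaptation impossible in general. This leaves the main question unanswered, even on an interval: does unimodality really replace the knowledge of smoothness?

We show that **it does in dimensions one, two and three, and it does not in any higher dimension.** Write $z=d/\alpha$, so that the minimax regret exponent is $(z+1)/(z+2)$. We prove that the best exponents available to an algorithm that does not know $z$ are exactly
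$$\theta_{m,p}(z)=\max\Big\{m,\ \frac{z+1}{z+2},\ 1-\frac{m}{1+pz}\Big\},\qquad \frac12\le m\le p, \tag{1}$$
where $p$ is given in the following table.

| Family of classes | Value of $p$ | Reference |
|---|---|---|
| Hölder, no shape constraint | $1$ | Hadiji [12] |
| Hölder and unimodal | $\lambda=\max\{\frac12,\frac{3(d-1)}{4d}\}$ | Theorem 5.2 |
| Unimodal, level-set volume exponent $z$ | $\kappa=\max\{\frac12,\frac{d-1}{d+1}\}$ | Theorem 5.2 |

The family (1) reduces to the minimax exponent exactly when $p=1/2$. In both unimodal rows, this means $d\le3$. Unimodality remains useful beyond that dimension: for every $d$, one algorithm is minimax for all $\alpha\le8$.

The threshold can be explained informally. Searching for a hidden peak inside the current near-optimal set costs little regret. But the peak may also sit on a small spike attached to the boundary of that set, and ruling this out requires playing worse arms. In $T$ rounds one can evaluate $n=T\Delta^2$ arms to precision $\Delta$. By convexity, only about $n^{(d-1)/(d+1)}$ of them need to lie outside the set, and each of these costs about $1/\Delta$. The total stays below $\sqrt T$ for every $\Delta$ exactly when $(d-1)/(d+1)\le1/2$.

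The difficulty in the upper bound is that noise blurs the level sets, and no assumption separates them from one another. Our main tool, Theorem 4.1(iv), avoids locating any level set. It shows that after one trimming step, every remaining arm is nearly as good as a typical one, except in a boundary layer whose size does not depend on $\mu$.

**Related work.** Minimax rates under known smoothness, and their refinements under margin conditions, were obtained in [3, 5, 14, 15]. Recent bounds for Lipschitz rewards in terms of level sets appear in [20]. Locatelli and Carpentier [17] proved that adaptation to $\alpha$ is impossible. Hadiji [12] found the resulting frontier for $d=1$ and indicated the extension to general $d$. We use his Hölder classes and his notion of admissible rates. Adaptation was known to be possible when the maximum value is given [17], for certain classes of near-optimality dimension zero [6, 17], and when only the final optimization error matters [11].

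Unimodal bandits on an interval were studied under further regularity assumptions in [8, 9, 21], and without knowledge of the smoothness in [7]. Concave rewards, surveyed in [16], form a much smaller class in which peaks cannot hide. We know of no earlier algorithm that is minimax on all unimodal Hölder classes, even for $d=1$, and of no earlier lower bound on adaptation under unimodality.

Several of our tools are borrowed. Discarding the cone behind a bad point goes back to Nemirovski and Yudin [18], and was used for convex bandits in [1]. Lemma A.3 is a version of the wet-part bound of Bárány and Larman [4] and of the volume-sensitive bound of Arya, Arya, da Fonseca and Mount [2, Theorem 4.2]. Our lower bound combines the change-of-measure scheme of [12, 17] with local perturbations of a ball, as used for the metric entropy of convex sets [10].

## 2 Problem Formulation and Notation

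The set of arms is $[0,1]^d$. A measurable function $\mu:[0,1]^d\to[0,1]$ is *unimodal* if all the sets $\{\mu\ge\ell\}$ are convex. Discontinuities and flat regions are allowed. Each play of an arm $x$ returns an independent reward in $[0,1]$ with mean $\mu(x)$.

Let $\mu^\star=\sup\mu$, and let $\delta(x)=\mu^\star-\mu(x)$ be the gap of arm $x$. An algorithm $\pi$ may be randomized and may know the horizon $T\ge2$. If it plays $x(1),\dots,x(T)$, its regret is $R^\pi_\mu(T)=\mathbb E\sum_{t\le T}\delta(x(t))$.

Write $|S|$ for the volume of $S$. For $\eta>0$, put $A(\eta)=\{\delta\le\eta\}$ and $V(\eta)=|A(\eta)|$. Two quantities measure how well the peak can hide:
$$\rho(\eta)=\frac{V(2\eta)}{V(\eta)},\qquad \sigma(\eta)=\frac1{\text{largest volume of an open axis-parallel cube in }A(\eta)}.$$
Both are at least $1$, and both equal $1$ for $\eta\ge1$. They are taken to be infinite if $V(\eta)=0$.

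**Definition 2.1.** Let $L\ge1$.

- For $z>0$ and $\alpha=d/z$, the class $\mathcal H(z,L)$ consists of the unimodal functions having a maximizer $x^\star$ with $\delta(x)\le L\|x-x^\star\|_\infty^\alpha$ for all $x$.
- For $z\ge0$, the class $\mathcal V(z,L)$ consists of the unimodal functions with $\rho(\eta)\le L\eta^{-z}$ for all $\eta\in(0,1]$.

The power-like peaks of [7], their $d$-dimensional analogues, and continuous concave functions belong to $\mathcal V(0,L)$ for suitable $L$. A function in $\mathcal H(d/\alpha,L)$ that satisfies the margin condition $V(\eta)=O(\eta^\beta)$ of [3, 17] belongs to some $\mathcal V(d/\alpha-\beta,L')$.

**Definition 2.2.** Let $\mathcal C$ be $\mathcal H$ or $\mathcal V$. A function $\theta$ is *achievable* on $\mathcal C$ if one algorithm satisfies $\sup_{\mu\in\mathcal C(z,L)}R^\pi_\mu(T)=O(T^{\theta'})$ for all $z$, all $L$ and all $\theta'>\theta(z)$. It is *admissible* if it is minimal among achievable functions for the pointwise order.

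By the doubling trick, knowledge of $T$ does not affect these notions.

**Notation.** We set $\theta^\star(z)=(z+1)/(z+2)$. The numbers $\kappa$ and $\lambda$ are those of the table above. They satisfy
$$\tfrac12\le\lambda\le\kappa<1,\qquad 2\lambda=\frac{3\kappa}{1+\kappa}. \tag{2}$$
Unless stated otherwise, positive constants $c,C$ depend only on $d$. The Euclidean unit ball is $\mathbb B$.

A convex body $W$ is a compact convex set with nonempty interior. Let $o$ be the center of its John ellipsoid, the inscribed ellipsoid of largest volume. Define
$$W[r]=o+(1-r)(W-o),\qquad M_W(x)=(W-x)\cap(x-W).$$
The set $x+M_W(x)$ is the *Macbeath region* of $x$, the largest subset of $W$ that is symmetric about $x$. Its volume measures how deep $x$ lies in $W$.

## 3 The Stochastic Shadowing Algorithm

The algorithm maintains a convex body $W$ and two levels $a\le b$. With high probability, $W$ contains every arm with mean at least $b$, and a fixed fraction of $W$ has mean at least $a$. Throughout, $\Lambda=\lceil K\log T\rceil$, where $K$ is a sufficiently large constant depending only on $d$.

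### 3.1 ST: A Test for Trimming Convex Bodies

The Shadow Trimming subroutine $\mathrm{ST}(\Delta,\nu,r)$ takes a precision $\Delta\in\{1,\frac12,\frac14,\dots\}$, a sample size parameter $\nu\ge1$, and a margin $r\in[0,\frac18]$. It updates $(W,a,b)$ as follows.

1. **Sample.** Let $n=\lceil\Lambda^2\nu\rceil$ and $f=a-\Lambda\Delta$. Draw $X_1,\dots,X_n$ independently and uniformly from $W[r]$. Play each $X_i$ in turn $\Lambda/\Delta^2$ times, but abandon it if after $s\ge1$ plays its empirical mean is below $f-\sqrt{\Lambda/s}$. Let $Y_i$ be the larger of $f$ and its last empirical mean.

2. **Form hulls.** For each real $\ell$, put $H(\ell)=\operatorname{conv}\{X_i:Y_i\ge\ell\}$. Call $\ell$ *supported* if
$$|H(\ell)\cap W[2r]|\ge\Lambda|W|/n.$$
If no level is supported, change nothing and return. Otherwise the supported levels form a half-line $(-\infty,\ell^+]$.

3. **Trim.** A point $x\in W$ is *shadowed* if, for some supported $\ell$ and some $i$,
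$$Y_i<\ell-6\Delta\quad\text{and}\quad X_i\in\operatorname{conv}(\{x\}\cup H(\ell)).$$
Let $Z$ be the set of points of $W$ that are not shadowed. Replace $W$ by the closed convex hull of $Z$.

4. **Update the levels.** If $\ell^+-5\Delta>b$, set $b\leftarrow\ell^+-5\Delta$ and $a\leftarrow\ell^+-7\Delta$.

In words, $x$ is shadowed when a bad arm lies between $x$ and a set of better arms. Unimodality then forces $x$ to be bad too.

### 3.2 Scheduling the Tests

The algorithm has one parameter, an exploration budget $B\ge\sqrt T$. For $p\in\{\kappa,\lambda\}$, an integer $k\ge0$ and $t>0$, let
$$\nu_{k,p}(t)=\min\{4^kt^2,\ (Bt)^{1/p}\}.$$

> **Algorithm 1: Stochastic Shadowing, $\mathrm{SS}(B)$.**
>
> Start with $W=[0,1]^d$ and $a=b=-1$. Run successive *epochs* until $T$ rounds have been played.
>
> An epoch consists of *stages* $k=0,1,2,\dots$, and each stage consists of $\Lambda$ *sweeps*.
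>
> A sweep of stage $k$ makes two calls for each $\Delta=1,\frac12,\dots,2^{-k}$:
>
> - a *full call* $\mathrm{ST}(\Delta,\nu,0)$ with $\nu=\nu_{k,\kappa}(\Delta)$;
> - an *inner call* $\mathrm{ST}(\Delta,\nu,\frac18\nu^{-1/d})$ with $\nu=\nu_{k,\lambda}(\Delta)$.
>
> The epoch ends as soon as a call leaves $|W|$ below half of its value at the start of the epoch. The state $(W,a,b)$ is carried over to the next epoch.

If $W$ loses its interior, or a call with $\nu<1$ is requested, the algorithm plays a fixed arm until time $T$. The analysis shows that this has probability at most $2/T$.

Full calls control the boundary of $W$. Inner calls keep away from the boundary and can therefore afford more arms. They are needed only for the Hölder frontier when $d\ge4$.

## 4 Performance Analysis of the Stochastic Shadowing Algorithm

### 4.1 Guarantees for ST

Let $c_0\in(0,1)$ be the constant of Lemma A.1, and let $c_1=(3d)^{-d}$. A call is *reliable* if the following conditions hold.

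- **(R1)** Every empirical mean it computes from $s$ plays is within $\sqrt{\Lambda/s}$ of the true mean.
- **(R2)** If $n\le T$, then every convex $S\subset W[r]$ with $|S|\ge2^{-d}\Lambda|W|/n$ satisfies $|\operatorname{conv}(S\cap\{X_1,\dots,X_n\})|\ge c_0|S|$.

A call with $n>T$ is never completed. Write $G=\mu^\star-b$ and $g=\mu^\star-a$, and note that $G$ never increases.

**Theorem 4.1.** *Let $\mu$ be unimodal.*

*(i) Given the past, each call is reliable with probability at least $1-2T^{-2}$.*

*Now suppose that all completed calls are reliable.*

*(ii) Between calls, we always have*
$$A(G)\subset W,\qquad |W\cap A(g)|\ge c_1|W|>0,\qquad T^{-1/2}\le G\le2,\qquad G\le g\le\tfrac32G.$$

*(iii) Let $\eta=g/2$ at the start of a completed call. If it is a full call with $\nu\ge\rho(\eta)$, or an inner call with $\nu\ge\sigma(\eta)$, then $G\le\eta+6\Delta$ afterwards.*

*(iv) There is a constant $C_1$ with the following property. If a completed full call starts from $(W,a,b)$ and outputs the body $W'$, then for all $x\in W'$,*
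$$|M_{W'}(x)|\ge C_1|W|/\nu\quad\Longrightarrow\quad\mu(x)>a-\Lambda\Delta.$$

### 4.2 Regret Upper Bounds

The next bound holds for every unimodal function and every horizon. Let $N=1+\log_2(1/V(T^{-1/2}))$.

**Theorem 4.2.** *Let $\mu$ be unimodal and $B\ge\sqrt T$. Let $(\chi,p)$ be either $(\rho,\kappa)$ or $(\sigma,\lambda)$. Suppose that $\varepsilon>0$ satisfies*
$$100\,\chi(\eta)^p\le B\eta\qquad\text{for all }\eta\ge\varepsilon. \tag{3}$$
*Then $\pi=\mathrm{SS}(B)$ satisfies*
$$R^\pi_\mu(T)\le9T\varepsilon+CN(\log T)^8\Big(B+\sup_{\eta\ge\varepsilon}\frac{\chi(\eta)}\eta\Big).$$

**Corollary 4.3.**

*(i) Let $m\ge1/2$. The regret of $\mathrm{SS}(T^m)$ is at most $C'(\log T)^{10}T^{\theta_{m,\lambda}(z)}$ on $\mathcal H(z,L)$, and at most $C'(\log T)^{10}T^{\theta_{m,\kappa}(z)}$ on $\mathcal V(z,L)$. Here $\theta_{m,p}$ is given by the formula in (1), and $C'$ depends only on $d,z,L$.*

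*(ii) Let $d\le3$. For every unimodal $\mu$, the algorithm $\pi=\mathrm{SS}(\sqrt T)$ satisfies*
$$R^\pi_\mu(T)\le CN(\log T)^8\ \inf_{\varepsilon>0}\Big(T\varepsilon+\sup_{\eta\ge\varepsilon}\frac{V(2\eta)}{\eta V(\eta)}\Big).$$
*Its regret is $O((\log T)^{10}\,T^{\theta^\star(z)})$ on every class $\mathcal H(z,L)$ and $\mathcal V(z,L)$.*

The logarithmic factors have not been optimized. For power-like peaks on an interval, they are larger than in [7].

## 5 Fundamental Limits of Adaptation

The following lower bounds hold with Bernoulli rewards and continuous reward functions.

**Theorem 5.1.** *Let $(\mathcal C,p)$ be $(\mathcal H,\lambda)$ or $(\mathcal V,\kappa)$. For each $z$ there are positive constants $L_z,c_z,B_z$, depending only on $d$ and $z$, such that the following hold for all algorithms $\pi$ and all $T$.*

*(i) We have $\sup_{\mu\in\mathcal C(z,L_z)}R^\pi_\mu(T)\ge c_zT^{\theta^\star(z)}$.*

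*(ii) Let $d\ge4$, $z>0$ and $B\ge B_z$. If $\sup_{\mu\in\mathcal C(z',L_{z'})}R^\pi_\mu(T)\le B$ for some $z'$, then*
$$\sup_{\mu\in\mathcal C(z,L_z)}R^\pi_\mu(T)\ge c_z\,T\,B^{-1/(1+pz)}.$$

Part (i) is the classical bound of [14], whose hard instances can be taken unimodal. Part (ii) matches Corollary 4.3 and gives the main result.

**Theorem 5.2.** *Let $(\mathcal C,p)$ be $(\mathcal H,\lambda)$ or $(\mathcal V,\kappa)$. A function $\theta$ is achievable on $\mathcal C$ if and only if $\theta\ge\theta_{m,p}$ for some $m\in[\frac12,p]$. The admissible functions are exactly these $\theta_{m,p}$. In particular, the minimax exponent $\theta^\star$ is achievable if and only if $d\le3$.*

For example, take $d=5$ and require the regret exponent to tend to $1/2$ as $\alpha\to\infty$. The best exponent then available for Lipschitz peaks is $7/8$. It is $6/7$ when the smoothness is known, and formula (1) with $p=1$ gives $11/12$ without unimodality.

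**Corollary 5.3.** *Let $d\ge4$.*

*(i) One algorithm can attain the minimax exponent on all unimodal Hölder classes with $\alpha\le\bar\alpha$ if and only if*
$$\bar\alpha\le\frac{d(d+3)}{2(d-3)}.$$
*The right-hand side exceeds $8$ for every $d\ge4$.*

*(ii) One algorithm can attain the minimax exponent on all classes $\mathcal V(z,L)$ with $z\ge z_0$ if and only if $z_0\ge(d-3)/2$.*

These obstructions persist for functions that decrease strictly along every ray from the maximizer, as assumed in [7]. See Remark 1 in Appendix A.4.

## 6 Conclusion

Unimodality removes the polynomial cost of unknown smoothness in dimensions at most three. In higher dimensions it reduces that cost to the one given in Theorem 5.2, which is the cost of inspecting the boundary of a convex set.

Our results concern the exponent of $T$ in fixed dimension. The constants grow at least exponentially with $d$, and we make no claim of computational efficiency. The exact logarithmic price of adaptation remains open, in particular in the critical dimension $d=3$.

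## Appendix A. Proofs

Lemmas A.1–A.4 are stated and proved in Section A.6.

### A.1 Proof of Theorem 4.1

**Proof of (i).** A call plays at most $T$ arms, each at most $T$ times. By Hoeffding's inequality, (R1) fails with probability at most $2T^2e^{-2\Lambda}\le T^{-2}$. By Lemma A.1, (R2) fails with probability at most $T^{-2}$.

**Three facts about a reliable completed call.** Here $W$ denotes the input body. Let $\varphi=\max(\mu,f)$, which has convex upper level sets. If $X_i$ is abandoned, (R1) gives $\mu(X_i)<f$, so $Y_i=f=\varphi(X_i)$. Otherwise its empirical mean is within $\Delta$ of $\mu(X_i)$. This proves the first fact.

**(F1)** We have $|Y_i-\varphi(X_i)|\le\Delta$ for all $i$. Hence $\varphi\ge\ell-\Delta$ on $H(\ell)$.

**(F2)** Suppose that $S\subset W[2r]$ is convex, $|S|\ge c_1|W|/\nu$, and $\mu\ge\ell$ on $S$. Then $\ell-\Delta$ is supported and $|H(\ell-\Delta)|\ge c_0|S|$.

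Indeed, $c_0|S|\ge c_0c_1\Lambda^2|W|/n\ge\Lambda|W|/n$ for $K$ large. By (R2), the sampled arms in $S$ have a hull of volume at least $c_0|S|$. This hull lies in $W[2r]$, and by (F1) it lies in $H(\ell-\Delta)$.

**(F3)** Let $\ell$ be supported, and let $S\subset H(\ell)\cap W[2r]$ be convex with $|S|\ge\Lambda|W|/n$. Then for every $y\in Z$, the set $\frac12(y+S)$ meets $H(\ell-6\Delta)$.

Indeed, $\frac12(y+S)$ lies in $\frac12(W+W[2r])=W[r]$ and has volume $2^{-d}|S|$. By (R2) it contains some $X_i$. This arm lies in $\operatorname{conv}(\{y\}\cup H(\ell))$. Since $y$ is not shadowed, $Y_i\ge\ell-6\Delta$.

**Proof of (ii).** Suppose that $x$ is shadowed by $X_i$ at level $\ell$. By (F1), $\varphi(X_i)<\ell-5\Delta$, whereas $\varphi\ge\ell-\Delta$ on $H(\ell)$. Since $X_i$ lies between $x$ and a point of $H(\ell)$, unimodality gives
$$\mu(x)\le\varphi(x)<\ell-5\Delta\le\ell^+-5\Delta.$$
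The last quantity is at most the value of $b$ after the call. As $b$ never decreases, $A(G)=\{\mu\ge b\}\subset W$ at all times.

Until the levels are first updated, $W=[0,1]^d$ and $g=G\in[1,2]$, so the other claims hold. Otherwise, consider the most recent call that updated the levels. Use its notation, and put $H=H(\ell^+)$ and $H'=H(\ell^+-6\Delta)\supset H$. The current levels are $b=\ell^+-5\Delta$ and $a=b-2\Delta$.

The new $b$ exceeds the old $b$, hence also the old $a$. Therefore $a>f$, and (F1) gives
$$\mu\ge b+4\Delta\ \text{ on }H,\qquad \mu\ge a\ \text{ on }H'.$$
Thus $G\ge4\Delta$ and $g=G+2\Delta\le\frac32G$. The vertices of $H$ were not abandoned, so $\Lambda/\Delta^2\le T$ and $G\ge T^{-1/2}$.

Apply (F3) with $\ell=\ell^+$ and the largest allowed $S$. It gives $Z\subset2H'-H$. This set is compact and convex, so it contains the output of that call and hence the current body $W$. Also $H\subset\{\mu\ge b\}\subset W$, so $|W|>0$.

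Each $y\in W$ can now be written $y=2h'-h$ with $h'\in H'$ and $h\in H$. Then $h'=\frac12(y+h)\in W$. Putting $D=H'\cap W$, we get $W\subset2D-D$. Lemma A.2(b) gives $|D|\ge c_1|W|$, and $D\subset W\cap A(g)$.

**Proof of (iii).** Since $\eta\le\frac34G$, we have $A(\eta)\subset W$. For a full call, take $S=A(\eta)$. By (ii),
$$|S|=V(g)/\rho(\eta)\ge c_1|W|/\nu.$$

For an inner call, $A(\eta)$ contains an open axis-parallel cube $P$ of side $\nu^{-1/d}=8r$. The cube $P'=o+(1-2r)(P-o)$ lies in $W[2r]$. Each facet of $P'$ is displaced by at most $2r$ from the corresponding facet of $P$, because $o$ and $P$ lie in $[0,1]^d$. Hence $S=P\cap P'$ has volume at least $(4r)^d=2^{-d}/\nu\ge c_1|W|/\nu$.

In both cases (F2) shows that $\mu^\star-\eta-\Delta$ is supported. After the call, $b\ge\mu^\star-\eta-6\Delta$.

**Proof of (iv).** We approach $x$ along a chain of midpoints, losing $6\Delta$ in level at each step.

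Let $\tau=c_0c_1c_2\le\frac13$, with $c_2$ from Lemma A.2, and let $C_1=\tau^{-d}$. Let $E=M_{W'}(x)$ satisfy $|E|\ge C_1|W|/\nu$. Then $E=-E$, $x+E\subset W'$ and $E\subset W-W$. Put $\ell_j=a-(6j+1)\Delta$.

By (ii) and (F2), the level $\ell_0$ is supported and $|H(\ell_0)|\ge c_0c_1|W|$. All the $\ell_j$ are therefore supported. By Lemma A.2(a), there is a point $x_0\in W$ with $x_0+\tau(W-W)\subset H(\ell_0)$. Define $x_{j+1}=\frac12(x_j+x)$. We claim that
$$x_j+\tau E\subset H(\ell_j)\qquad\text{for all }j\ge0. \tag{4}$$

This holds for $j=0$. Assume it for $j$. Since $|\tau E|\ge|W|/\nu\ge\Lambda|W|/n$, we may apply (F3) to $S=x_j+\tau E$. By the symmetry of $E$,
$$\tfrac12(y+x_j)\in H(\ell_{j+1})+\tfrac\tau2E\qquad\text{for all }y\in Z.$$
The right-hand side is compact and convex, so the same holds for all $y\in W'$. Letting $y$ range over $x+E$ gives
$$x_{j+1}+\tfrac12E\subset H(\ell_{j+1})+\tfrac\tau2E.$$
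Subtracting support functions, we obtain $x_{j+1}+\frac{1-\tau}2E\subset H(\ell_{j+1})$. Since $\frac{1-\tau}2\ge\tau$, this proves (4).

The call was completed, so $\nu\le n\le T$ and $|E|\ge|W|/T$. Apply Lemma A.2(a) to $x+E\subset W$. By symmetry and convexity, $E\supset(c_2/T)(W-W)$. For $J=\lceil\log_2(T/(c_2\tau))\rceil$, it follows that
$$x-x_J=2^{-J}(x-x_0)\in\tau E.$$
By (4), $x\in H(\ell_J)$. Hence $\varphi(x)\ge a-(6J+2)\Delta>f$ for $K$ large. This implies $\mu(x)>f$. ∎

### A.2 Proof of Theorem 4.2

Put $Q=\sup_{\eta\ge\varepsilon}\chi(\eta)/\eta$. We may assume that $N$ and $Q$ are finite. There are at most $T$ calls, so some call is unreliable with probability at most $2/T$. This event contributes at most $2$ to the regret. In Steps 1–4 we assume that all previous calls were reliable.

**Step 1: counting.** Each finished epoch at least halves $|W|$, and $|W|\ge V(T^{-1/2})$ by Theorem 4.1(ii). So there are at most $N$ epochs.

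Every stage that starts satisfies $4^k\le T$. To see this, suppose that stage $k$ satisfies this bound and is completed. All its calls have $\nu\ge1$, since $B\ge\sqrt T$. By Theorem 4.1(ii) and (R2), a full call with $\Delta=2^{-k}$ samples an arm with mean at least $a$. That arm is not abandoned. It is played $\Lambda4^k\ge4^{k+1}$ times, so $4^{k+1}\le T$.

Consequently an epoch has at most $\Lambda$ stages and at most $2\Lambda^3$ calls. A call in stage $k$ lasts at most $2\Lambda^34^k$ rounds. The whole stage lasts at most $4\Lambda^54^k$ rounds.

**Step 2: progress.** We show that at the end of every completed stage $k$,
$$G\le3\varepsilon\qquad\text{or}\qquad4^kG\le2^{14}Q. \tag{5}$$

The value of $G$ stays in $[T^{-1/2},2]$, and $2(7/8)^\Lambda<T^{-1/2}$. Hence some sweep of the stage starts with $G=G_0$ and ends with $G>\frac78G_0$. It suffices to prove (5) for $G_0$. Assume $G_0>3\varepsilon$, and let $\Delta$ be the power of $2$ in $(G_0/128,G_0/64]$.

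If $\Delta<2^{-k}$, then $4^kG_0\le G_0/\Delta^2\le2^{14}/G_0\le2^{14}Q$.

Otherwise the sweep contains a call with precision $\Delta$ and $\nu=\nu_{k,p}(\Delta)$. We take the full call if $\chi=\rho$ and the inner call if $\chi=\sigma$. At its start, $\eta=g/2$ lies in $[\frac7{16}G_0,\frac34G_0]$. Thus $\varepsilon\le\eta\le96\Delta$.

If $\nu\ge\chi(\eta)$, Theorem 4.1(iii) would give $G\le(\frac34+\frac6{64})G_0<\frac78G_0$, a contradiction. So $\nu<\chi(\eta)$. But $(B\Delta)^{1/p}\ge\chi(\eta)$ by (3). Therefore $4^k\Delta^2<\chi(\eta)\le Q\eta$, which gives (5).

**Step 3: few arms have large gaps.** Fix a call in a stage $k\ge2$, with input body $W$ and margin $r$. Let $\gamma$ be the value of $G$ at the end of stage $k-2$ of the same epoch. Then $g\le\frac32\gamma$ throughout stages $k-1$ and $k$.

For $s\in[3\gamma,1]$, put $t=s/\Lambda$ and $\omega=\nu_{k,\kappa}(t)$. We claim that, for $X$ uniform on $W[r]$,
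$$\mathbb P(\delta(X)>s)\le C\min\{\omega^{\kappa-1},\ r^{-d}\omega^{-2}\}, \tag{6}$$
where the second term is infinite for $r=0$. It is enough to show that
$$x\in W,\ \delta(x)>s\quad\Longrightarrow\quad|M_W(x)|\le C|W|/\omega. \tag{7}$$
Indeed, Lemma A.3 then gives (6), because $1-\kappa\le2/(d+1)$ and the first bound in (6) is trivial when $\omega<1$.

Let $\Delta'$ be the power of $2$ in $(t/4,t/2]$. If $\Delta'<2^{-(k-1)}$, then $\omega\le4^kt^2\le64$, and (7) is trivial.

Otherwise stage $k-1$ contained a full call with precision $\Delta'$. Its sample size parameter was $\nu_{k-1,\kappa}(\Delta')\ge\omega/64$. Let $W_1$ and $W_2$ be its input and output bodies. Then $W\subset W_2$, and $|W_1|\le2|W|$ because the epoch has not ended. If $x\in W$ has $\delta(x)>s\ge\frac32\gamma+\Lambda\Delta'$, Theorem 4.1(iv) gives
$$|M_W(x)|\le|M_{W_2}(x)|<128\,C_1|W|/\omega.$$
This proves (7).

**Step 4: the cost of these arms.** Let the call of Step 3 have parameters $(\Delta,\nu,r)$. Consider an arm $x$ with $\delta(x)\in(s,2s]$.

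If $t\ge4\Delta$, then $f-\mu(x)=\delta(x)-g-\Lambda\Delta\ge s/4$. Under (R1), the arm is abandoned within $64\Lambda/s^2+1$ plays. It is never played more than $\Lambda/\Delta^2$ times. So in all cases it is played at most $C\Lambda/\max(\Delta,t)^2$ times.

Given the past, the expected regret incurred on such arms on the event (R1) is thus at most $C\Lambda^4I$, where
$$I=\frac{\nu\,t}{\max(\Delta,t)^2}\,\min\{\omega^{\kappa-1},\ r^{-d}\omega^{-2}\}.$$
We show that $I\le CB$. Note that $\omega^\kappa\le Bt$.

*Full call.* The function $\nu_{k,\kappa}$ is nondecreasing. The function $y\mapsto\nu_{k,\kappa}(y)/y^2$ is nonincreasing, since $\kappa\ge\frac12$. Hence $\nu/\max(\Delta,t)^2\le\omega/t^2$, and $I\le\omega^\kappa/t\le B$.

*Inner call with $\omega=4^kt^2$.* Here $\nu/\Delta^2\le4^k=\omega/t^2$, so again $I\le\omega^\kappa/t\le B$.

*Inner call with $\omega=(Bt)^{1/\kappa}$.* Here $t=\omega^\kappa/B$ and $r^{-d}=8^d\nu$, so
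$$I\le\frac{8^d\nu}{B\Delta^2}\min\{\omega^{2\kappa-1},\ \nu\,\omega^{\kappa-2}\}.$$
The first term in the minimum is nondecreasing in $\omega$, and the second is decreasing. They agree at $\omega=\nu^{1/(1+\kappa)}$. By (2) and $\nu\le(B\Delta)^{1/\lambda}$,
$$I\le\frac{8^d\,\nu^{3\kappa/(1+\kappa)}}{B\Delta^2}=\frac{8^d\,\nu^{2\lambda}}{B\Delta^2}\le8^dB.$$

Since $\gamma\ge T^{-1/2}$, at most $\Lambda$ of the values $s=3\gamma2^j$, $j\ge0$, lie in $[3\gamma,1]$. So arms with gap above $3\gamma$ cost at most $C\Lambda^5B$ per call, in conditional expectation.

**Step 5: summation.** By Step 1, at most $2N\Lambda^3$ calls start with a reliable past. The regret splits into three parts.

- Arms with gap above $3\gamma$ in stages $k\ge2$ contribute at most $CN\Lambda^8B$, by Step 4.
- Stages $0$ and $1$ contribute at most their total length, which is at most $20N\Lambda^5$.
- Every other round costs at most $3\gamma$. Stages with $\gamma\le3\varepsilon$ contribute at most $9T\varepsilon$ in total. By (5) and Step 1, each remaining stage contributes at most $12\Lambda^54^k\gamma\le C\Lambda^5Q$. There are at most $N\Lambda$ such stages.

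Adding these bounds proves the theorem. ∎

### A.3 Proof of Corollary 4.3

**Proof of (i).** On $\mathcal H(z,L)$ we have $1/V(\eta)\le\sigma(\eta)\le(L/\eta)^z$ for $\eta\le1$. On $\mathcal V(z,L)$, iterating the definition gives $1/V(\eta)\le(L\eta^{-z})^{\lceil\log_2(1/\eta)\rceil}$. In both cases $N=O(\log^2T)$, and the relevant $\chi$ satisfies $\chi(\eta)\le L'\eta^{-z}$ on $(0,1]$ for some $L'=L'(z,L)$.

Take $B=T^m$ and
$$\varepsilon=\max\Big\{T^{-1/(z+2)},\ \big(100L'^p/B\big)^{1/(1+pz)}\Big\}.$$
Then $T\varepsilon=O(T^{\theta_{m,p}(z)})$, so the claim is trivial if $\varepsilon\ge1$. Otherwise (3) holds on $[\varepsilon,1]$, and it extends to $\eta>1$ because $\chi(\eta)=1$ for $\eta\ge1$. Finally $Q\le L'\varepsilon^{-z-1}\le L'T^{\theta^\star(z)}$. Theorem 4.2 now gives (i).

**Proof of (ii).** Here $\kappa=\lambda=\frac12$. Fix $\varepsilon>0$, and put
$$Q=\sup_{\eta\ge\varepsilon}\rho(\eta)/\eta,\qquad\varepsilon'=\max\{\varepsilon,10^4Q/T\}.$$
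For $\eta\ge\varepsilon'$ we have $10^4\rho(\eta)\le10^4Q\eta\le T\eta^2$. This is (3) for $\varepsilon'$ with $B=\sqrt T$. Apply Theorem 4.2 with $\varepsilon'$, and use $\sqrt T\le T\varepsilon+1/\varepsilon\le T\varepsilon+Q$. The last assertion follows from (i), since $\theta_{1/2,1/2}=\theta^\star$. ∎

### A.4 Proof of Theorem 5.1

We use the following membership criterion, which is immediate from Definition 2.1. Suppose that $\mu$ is unimodal and $\delta\le C\varepsilon$ everywhere.

- If its maximizers have volume at least $c\varepsilon^z$, then $\mu\in\mathcal V(z,L_z)$.
- If its maximizers contain a ball of radius $c\varepsilon^{z/d}$, then $\mu\in\mathcal H(z,L_z)$.

Here $L_z$ is large enough in terms of $d$ and $z$.

**Proof of (i).** Let $\varepsilon=\frac17T^{-1/(z+2)}$ and $q=\lceil4\varepsilon^{-z/d}\rceil$. Divide the cube into $q^d$ open cells $D_u$ of side $1/q$. Let $P_u$ be the closed cube of side $1/(2q)$ concentric with $D_u$. Put
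$$\mu_0=\tfrac14,\qquad\mu_u(x)=\tfrac14+\varepsilon\big(1-4q\operatorname{dist}_\infty(x,P_u)\big)_+.$$
By the criterion, each $\mu_u$ lies in $\mathcal C(z,L_z)$. For uniform $u$ and any fixed $x$,
$$\mathbb P(x\in D_u)\le\tfrac14,\qquad\mathbb E\,(\mu_u(x)-\mu_0(x))^2\le\varepsilon^{2+z}\le\frac1{49T}.$$
Lemma A.4 gives regret at least $T\varepsilon/2$ for some $u$.

**Proof of (ii).** Rescale the set of arms to $[-2,2]^d$, which affects only the constants. Let $\varepsilon>0$ be small in terms of $d$ and $z$. Choose
$$h=w=\varepsilon^{z/d}\quad\text{for }\mathcal H,\qquad\qquad h=\varepsilon^{2z/(d+1)},\ \ w=\sqrt h\quad\text{for }\mathcal V.$$
In both cases
$$h\le w\le\sqrt h,\qquad(w\sqrt h)^{(d-1)/2}=\varepsilon^{pz}.$$
Set $\Delta=\varepsilon(w/\sqrt h)^{(d-1)/2}\le\varepsilon$.

*The instances.* For a unit vector $u$, define a small cylinder just outside the unit ball:
$$P_u=\{x:\ |\langle x,u\rangle-1-2h|\le h/2,\ \ \|x-\langle x,u\rangle u\|_2\le w\}.$$
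Let
$$D_u=P_u+\tfrac h4\mathbb B,\qquad D_u'=P_u+\tfrac h2\mathbb B,\qquad K_u=\operatorname{conv}(\mathbb B\cup D_u').$$
With $\psi_S(x)=(1-4\operatorname{dist}(x,S)/h)_+$, put
$$\mu_0=\tfrac14+\Delta\psi_{\mathbb B},\qquad\mu_u=\tfrac14+\Delta\psi_{K_u}+\varepsilon\psi_{P_u}.$$
Thus $\mu_0$ is a round plateau, and $\mu_u$ adds a spike that carries a peak.

Since $\psi_{P_u}$ vanishes outside $D_u\subset K_u$, every nontrivial upper level set of $\mu_u$ is a parallel body of $K_u$ or of $P_u$. So all these functions are continuous and unimodal, with values in $[\frac14,\frac34]$. Under $\mu_u$, every arm outside $D_u$ has gap at least $\varepsilon$.

The criterion gives $\mu_u\in\mathcal C(z,L_z)$. Applied with $1$ in place of $\varepsilon$, it gives $\mu_0\in\mathcal C(z',L_{z'})$ for every $z'$. Hence $R^\pi_{\mu_0}(T)\le B$.

*Where the instances differ.* Every $y\in D'_u$ satisfies $\|y-u\|_2\le Cw$ and $\|y\|_2^2\le1+Ch$. Write a point of $K_u\setminus\mathbb B$ as $x=(1-t)y+ty'$, with $y\in D_u'$, $y'\in\mathbb B$ and $0\le t<1$. Then
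$$1<\|x\|_2^2\le(1-t)\|y\|_2^2+t-t(1-t)\|y-y'\|_2^2.$$
It follows that $\|x-y\|_2^2\le t\|y-y'\|_2^2\le Ch$. So $K_u\setminus\mathbb B$ lies within $C\sqrt h$ of $u$.

If $\psi_{K_u}(x)\ne\psi_{\mathbb B}(x)$, the point of $K_u$ nearest to $x$ lies outside $\mathbb B$ and within $h/4$ of $x$. Hence $\mu_u$ and $\mu_0$ differ only within $C\sqrt h$ of $u$. For $u$ uniform on the sphere and any fixed $x$, we conclude that
$$\mathbb P(\mu_u(x)\ne\mu_0(x))\le Ch^{(d-1)/2},\qquad\mathbb P(x\in D_u)\le Cw^{d-1}\le\tfrac14.$$

*Information costs regret.* Let $\delta_0=\Delta(1-\psi_{\mathbb B})$ be the gap under $\mu_0$.

- Outside $D_u$, we have $0\le\mu_u-\mu_0\le\delta_0\le\Delta$. So $(\mu_u-\mu_0)^2\le\Delta\,\delta_0$.
- On $D_u$, we have $\langle x,u\rangle\ge1+\frac54h$ and hence $\delta_0=\Delta$. So $(\mu_u-\mu_0)^2\le4\varepsilon^2\delta_0/\Delta$.

Averaging over $u$ and using the choice of $\Delta$,
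$$\mathbb E\,(\mu_u(x)-\mu_0(x))^2\le C\Big(\Delta h^{(d-1)/2}+\frac{\varepsilon^2w^{d-1}}\Delta\Big)\delta_0(x)=2C\,\varepsilon^{1+pz}\,\delta_0(x).$$
The expected sum of this quantity over a run under $\mu_0$ is at most $2C\varepsilon^{1+pz}B$. Choose $\varepsilon=(96CB)^{-1/(1+pz)}$, which is small enough when $B\ge B_z$. Lemma A.4 gives regret at least $T\varepsilon/2$ for some $\mu_u$. ∎

**Remark 1 (strict unimodality).** Each instance above is built from nested convex sets $\{x^\star\}=S_0,S_1,\dots,S_J$, each contained in the interior of the next. For $\mu_u$ in (ii), these are the center of $P_u$, then $P_u$, $D_u$, $K_u$, $K_u+\frac h4\mathbb B$, and a large cube.

Put $S_{j+t}=(1-t)S_j+tS_{j+1}$ for $t\in[0,1]$, and let $\zeta(x)=J^{-1}\min\{s:x\in S_s\}$. The function $\zeta$ is continuous and strictly increasing along rays from $x^\star$, and $\mu$ is a nonincreasing function of $\zeta$. Hence $\mu-T^{-2}\zeta^\alpha$ is unimodal and strictly decreasing along these rays. Here $\alpha$ is the Hölder exponent of the class, or $1$ for $\mathcal V$.

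The new level sets inside $S_1$ are homothetic copies of $S_1$. For $B\le T$ we have $T^{-2}\le C\varepsilon$, so class membership is preserved after enlarging $L_z$. By coupling the Bernoulli rewards, the regret of any algorithm changes by at most $2$. The lower bounds on exponents are therefore unaffected.

### A.5 Proofs of Theorem 5.2 and Corollary 5.3

Corollary 4.3 shows that each $\theta_{m,p}$ is achievable. Conversely, let $\theta$ be achievable and put $m=\inf_z\theta(z)$. Theorem 5.1(i) gives $\theta\ge\theta^\star$, so $m\ge\frac12$.

Since $p\ge\frac12$, we have $1-p/(1+pz)\le\theta^\star(z)$. Thus $\theta_{p,p}=\max\{p,\theta^\star\}$. If $m\ge p$, then $\theta\ge\theta_{p,p}$.

Suppose instead that $m<p$, which forces $d\ge4$. For $m'\in(m,1)$, choose $z'$ with $\theta(z')<m'$. For large $T$, Theorem 5.1(ii) applies with $B=T^{m'}$. It gives $\theta(z)\ge1-m'/(1+pz)$ for all $z>0$. At $z=0$ this inequality is trivial. Letting $m'\downarrow m$ yields $\theta\ge\theta_{m,p}$.

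For $m\in[\frac12,p]$, we have
$$\lim_{z\to0}\theta_{m,p}(z)=m,\qquad\lim_{z\to\infty}z\,(1-\theta_{m,p}(z))=m/p.$$
So distinct members of the family are incomparable, and all of them are admissible.

Finally, suppose that $\theta_{m,p}=\theta^\star$ for all $z>z_0$. The second limit forces $m=p$. Since $\theta_{p,p}=\max\{p,\theta^\star\}$, such an $m$ exists if and only if $\theta^\star(z_0)\ge p$.

For $z_0=0$, this condition says $p=\frac12$, that is, $d\le3$. For $d\ge4$, it reads $z_0\ge(d-3)/2$ when $p=\kappa$, and $z_0\ge2(d-3)/(d+3)$ when $p=\lambda$. Substituting $z_0=d/\bar\alpha$ gives the bound in Corollary 5.3(i). That bound exceeds $8$ because $d^2-13d+48>0$. ∎

### A.6 Technical Results

We use John's theorem: a convex body is contained in the $d$-fold dilate of its John ellipsoid about the center of that ellipsoid.

**Lemma A.1.** *There is $c_0=c_0(d)\in(0,1)$ such that, for $K$ large enough, (R2) holds with probability at least $1-T^{-2}$.*

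**Proof.** Open ellipsoids form a class of finite VC dimension. By the ε-net theorem [13], for $n\le T$ the following holds with probability at least $1-T^{-2}$: every open ellipsoid in $W[r]$ of volume at least $C(\log T)|W|/n$ contains a sampled point.

Fix $d+1$ small open balls inside $\mathbb B$ such that any choice of one point from each spans a simplex of volume at least $c$. Let $S$ be as in (R2). Map $\mathbb B$ affinely onto the John ellipsoid of the closure of $S$, which has volume at least $d^{-d}|S|$. The small balls become ellipsoids inside $S$, each of volume at least $c'|S|$. For $K$ large, each contains a sampled point. These points span a simplex of volume at least $c_0|S|$. ∎

**Lemma A.2.**

*(a) If $E\subset W$ are convex bodies, then $E$ contains a translate of $c_2\frac{|E|}{|W|}(W-W)$, where $c_2=\frac12d^{-2d}$.*

*(b) Every convex body $D$ satisfies $|2D-D|\le(3d)^d|D|$.*

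**Proof.** (a) By affine invariance, assume $\mathbb B\subset W\subset d\mathbb B$, and put $v=|E|/|W|$. The John ellipsoid of $E$ has volume at least $d^{-d}v|\mathbb B|$, and its semi-axes are at most $d$. So its smallest semi-axis is at least $d^{1-2d}v$. Since $W-W\subset2d\mathbb B$, the claim follows.

(b) We may assume $\mathbb B\subset D\subset d\mathbb B$. Then $2D-D\subset3d\mathbb B$. ∎

The next lemma is the form of the results of [2, 4] that we need. We give a direct proof.

**Lemma A.3.** *For every convex body $W$, every $r\in[0,1)$ and every $v>0$,*
$$\big|\{x\in W[r]:|M_W(x)|\le v|W|\}\big|\le C\min\{v^{2/(d+1)},\ v^2r^{-d}\}\,|W|.$$

**Proof.** Assume that the John ellipsoid of $W$ is $\mathbb B$, so that $W\subset d\mathbb B$. Let $F$ be the universal self-concordant barrier of $W$ [19, Chapter 2]. It is a $C^3$ function on the interior of $W$ with positive definite Hessian. For every interior point $x$,

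- $x+y\in W$ whenever $y^\top\nabla^2F(x)\,y<1$;
- $\langle\nabla F(x),y-x\rangle\le\vartheta$ for all $y\in W$, where $\vartheta$ depends only on $d$.

Let $S$ be the set in the statement, and first suppose $r>0$. The first property gives $|M_W(x)|\ge|\mathbb B|\,(\det\nabla^2F(x))^{-1/2}$. Hence $\det\nabla^2F\ge cv^{-2}$ on $S$.

For $x\in W[r]$ we have $x+r\mathbb B\subset W$, so the second property gives $\|\nabla F(x)\|_2\le\vartheta/r$. Since $\nabla F$ is injective,
$$cv^{-2}|S|\le\int_S\det\nabla^2F=|\nabla F(S)|\le|\mathbb B|\,(\vartheta/r)^d.$$
This is the second bound.

For the first bound we may assume $v<1$. Apply the second bound with $r'=v^{2/(d+1)}$, for which $v^2r'^{-d}=r'$, and add $|W\setminus W[r']|\le dr'|W|$. ∎

**Lemma A.4.** *Consider Bernoulli rewards. Let $u$ be a random index, and let $\mu_0$ and the $\mu_u$ take values in $[\frac14,\frac34]$. Suppose that under $\mu_u$ every arm outside a set $D_u$ has gap at least $\varepsilon$, and that $\mathbb P(x\in D_u)\le\frac14$ for every $x$. Put $\iota(x)=\mathbb E\,(\mu_u(x)-\mu_0(x))^2$. If an algorithm $\pi$ satisfies*
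$$\mathbb E_{\mu_0}\sum_{t\le T}\iota(x(t))\le\frac1{48},$$
*then $R^\pi_{\mu_u}(T)\ge T\varepsilon/2$ for some $u$.*

**Proof.** For Bernoulli means $y,y'\in[\frac14,\frac34]$, the Kullback–Leibler divergence is at most $6(y-y')^2$. By the chain rule, the divergence between the laws of the history under $\mu_0$ and $\mu_u$ is at most $\frac18$ on average over $u$. By the inequalities of Pinsker and Jensen, their total variation distance is at most $\frac14$ on average.

Under $\mu_0$, the expected fraction of rounds spent in $D_u$ is at most $\frac14$ on average over $u$. Under $\mu_u$ it is therefore at most $\frac12$ on average. So for some $u$, at least $T/2$ rounds in expectation have gap at least $\varepsilon$. ∎
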